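\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{Ensemble volume and information causality\\
do not single out quantum correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\maketitle

\begin{abstract}
Hall's ensemble volume, the exponential of entropy, is singled out for
classical and quantum ensembles by geometric postulates which make sense
in any statistical theory. It is shown that these postulates do not in
turn force correlations to be quantum, even when the standard laws of
information are added. A non-signalling, locally tomographic theory of
finite systems is constructed which contains finite-dimensional quantum
theory. Its volume obeys all five postulates, every inequality satisfied
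by the von Neumann entropies of subsystems, monotonicity of relative
entropy under all operations of the theory, and an attainable Holevo
bound. The theory nevertheless has a two-party Bell correlation with no
quantum model, even one with commuting operators. Not every nonnegative
linear rule for probabilities is a measurement of the theory, and its
extreme ensembles need not have equal volumes. It follows that
information causality does not characterise two-party quantum
correlations. A second non-quantum correlation, with only two settings
and two outcomes per party, is also proved to satisfy information
causality. This holds for any number of copies, any local wiring, either
direction of communication, and with shared finite-dimensional
entanglement.
\end{abstract}

\section{INTRODUCTION}

Two results are established here. The first is that a statistical theory
can obey the usual laws of volume, entropy and information, and yet have
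correlations between two observers which quantum mechanics cannot
reproduce. The second is that the principle of information causality
does not characterise quantum correlations, even in the simplest Bell
experiment.

The starting point is Hall's derivation of the {\it ensemble volume}
$V(\rho)=Ke^{S(\rho)}$ from five geometric postulates \cite{hall}. The
postulates refer only to transformations, products, projections and
non-overlapping ensembles. They are the same for classical and quantum
systems, and Hall used them to give a common argument for the Shannon
and Holevo information bounds. It is then natural to ask the converse
question. If a theory has such a volume, and the volume governs the
transfer of information, must the theory be reproducible within quantum
mechanics?

There has been good reason to think that the answer might be yes, at
least for Bell correlations. Paw{\l}owski {\it et al.}\ \cite{ic} showed
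that a few formal properties of mutual information imply {\it
information causality}: a message of $m$ bits gives its receiver access
to at most $m$ bits of the sender's data, summed over all the items that
he might choose to learn. This principle implies Tsirelson's bound.
Entropy in general theories was studied in \cite{barnum,sw}, and it was
found that any entropy which extends Shannon's and obeys data processing
leads to the same conclusions \cite{as,dlr}. Information causality has
since been shown to recover further parts of the quantum boundary
\cite{allcock,mp,jgm}.

Whether it excludes {\it every} non-quantum correlation of two parties
was left open in \cite{ic}, and to my knowledge has remained so. For
three parties there are non-quantum correlations which behave
classically across every division into two groups, and which therefore
escape any two-party principle \cite{gallego,yang}. That argument says
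nothing about two parties. The ``almost quantum'' correlations
\cite{almost} are two-party candidates, but the evidence that they
satisfy information causality is numerical. The difficulty is that one
must control all protocols, on arbitrarily many copies.

There are also entropic characterisations of quantum-like state spaces
under other hypotheses. Harremo\"es obtains balls in rank two from a
divergence which is monotone under {\it all} affine maps of the state
space, and conjectures that such conditions lead to the Hilbert space
formalism \cite{harremoes}. Jordan-algebraic models have recently been
characterised by conditions on one particular operationally defined
entropy \cite{pio}. These hypotheses are not imposed here. As in
\cite{ic,as,dlr}, data processing is required for the operations which
the theory actually contains.

The construction is elementary. A classical system is given one extra
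yes/no measurement, whose response function may be negative, and its
ensembles are restricted by one inequality. Negative response functions
are known to reproduce all non-signalling correlations \cite{negative},
and restrictions on classical ensembles are familiar from toy theories
\cite{spekkens}. The mechanism which connects them comes from K\"orner
and Marton \cite{km}: one channel can always carry less information than
another without being obtainable from it by further processing. What is
new is a form of this comparison which holds for both observers at once,
survives composition with quantum systems, and leaves room for
non-quantum correlations.

Section II gives the example, before any general definitions. The theory
and the main theorem are stated in Sec.~III, and the proof is completed
in the Appendix. Applications to the second law and to information
causality follow in Sec.~IV, and conclusions in Sec.~V. Logarithms are
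natural throughout.

\section{EXAMPLES WITH ONE AND TWO DICE}

\subsection{One die}

A {\it die} is a finite set $\Lambda$ of faces together with a real
function $\xi$ on $\Lambda$, such that $0<\xi(\lambda)<1$ for at least
one face. An ensemble of the die is described by an ordinary probability
distribution $\mu$ on $\Lambda$. The die can be measured in two ways,
each of which uses it up. It can be {\it read}, which gives the outcome
$\lambda$ with probability $\mu(\lambda)$. Or it can be {\it asked},
which gives the answer ``yes'' with probability
\begin{equation}
\av{\xi}=\sum_\lambda \xi(\lambda)\mu(\lambda),
\end{equation}
and the answer ``no'' otherwise.

If $\xi$ takes values outside $[0,1]$, then not every distribution can
be allowed. The restriction to be used is
\begin{equation}\label{var}
\av{v}\geq 0,\qquad v=\xi(1-\xi).
\end{equation}
Since $\xi=\xi^2+v$ and $1-\xi=(1-\xi)^2+v$, both answers then have
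nonnegative probability. Equation (\ref{var}) says that the
root-mean-square deviation of $\xi$ is no larger than that of the answer
itself. It is exactly what the information bound requires.

\medskip
{\it Proposition 1:} Let $\xi$ be nonconstant, and let ${\cal C}$ be a
convex set of distributions, with nonempty interior in the simplex, on
which $0\leq\av{\xi}\leq1$. Let $I$ be the mutual information between
the label $i$ of a signal $\mu_i\in{\cal C}$, sent with probability
$p_i$, and the answer. Then
\begin{equation}\label{shannon}
I\leq S\Big(\sum_i p_i\mu_i\Big)-\sum_i p_iS(\mu_i)
\end{equation}
holds for all choices of signals and probabilities if and only if
Eq.~(\ref{var}) holds throughout ${\cal C}$.

\medskip
{\it Proof:} Inequality (\ref{shannon}) says that $S(\mu)-h(\av{\xi})$
is concave on ${\cal C}$, where $h$ is the binary entropy. At an
interior point let $m\in(0,1)$ and $s^2>0$ be the mean and variance of
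$\xi$. The second derivative in the direction
$\mu(\lambda)[\xi(\lambda)-m]$ is $-s^2+s^4/[m(1-m)]$. Concavity
therefore gives $\av{v}=m(1-m)-s^2\geq0$, and this extends to
${\cal C}$ by continuity. For the converse, both sides of
Eq.~(\ref{shannon}) are average relative entropies from a signal to the
mixture, after and before asking respectively. The scalar case of the
Lemma in Sec.~III.D compares them. $\Box$

\medskip
Concavity and second-derivative criteria of this kind are standard in
the comparison of classical channels \cite{lessnoisy}.

\subsection{Two dice}

Take $\Lambda=\{1,2,3,4\}$, write $\bar\xi=1-\xi$, and choose
\begin{equation}\label{xi}
4\xi=(1,-1,4,2),\qquad 4\bar\xi=(3,5,0,2),\qquad 16v=(3,-5,0,4).
\end{equation}
Let Alice and Bob each hold one such die, with joint distribution
\begin{equation}\label{omega}
\omega=\frac{W}{13},\qquad
W=\begin{pmatrix}5&3&0&0\\3&0&0&0\\0&0&0&1\\0&0&1&0\end{pmatrix}.
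\end{equation}
Each may read or ask. The joint probabilities are $f^T\omega g$, where
$f$ and $g$ are each the indicator $\delta_\lambda$ of a face, or $\xi$,
or $\bar\xi$. They are listed in Table I, and are all nonnegative.

\begin{center}
TABLE I. Joint probabilities, multiplied by 208.\\
Rows are Alice's outcomes and columns are Bob's.\\[1ex]
\begin{tabular}{|c|cccc|cc|}
\hline
 & 1 & 2 & 3 & 4 & yes & no\\
\hline
1 & 80 & 48 & 0 & 0 & 8 & 120\\
2 & 48 & 0 & 0 & 0 & 12 & 36\\
3 & 0 & 0 & 0 & 16 & 8 & 8\\
4 & 0 & 0 & 16 & 0 & 16 & 0\\
\hline
yes & 8 & 12 & 8 & 16 & 15 & 29\\
no & 120 & 36 & 8 & 0 & 29 & 135\\
\hline
\end{tabular}
\end{center}

Moreover, whatever one observer does and finds, the other die is left in
an ensemble which satisfies Eq.~(\ref{var}). This follows from the
symmetry of $W$ and from
\begin{equation}\label{check}
W(16v)=(0,9,4,0)^T,\qquad (4\xi)^TW(16v)=7,\qquad
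(4\bar\xi)^TW(16v)=45 .
\end{equation}

\subsection{Comparison with quantum mechanics}

A {\it quantum model} for a two-party correlation consists of a unit
vector $\psi$ in a Hilbert space of any dimension, and a
positive-operator-valued measure for each setting. Alice's operators
commute with Bob's, and joint probabilities are expectations of
products. This includes all tensor-product models, with pure or mixed
states.

\medskip
{\it Proposition 2:} Table I has no quantum model.

\medskip
{\it Proof:} Let $E_\lambda$ and $F_\lambda$ be Alice's and Bob's
operators for reading $\lambda$, and let $A$ and $B$ be their operators
for ``yes''. A positive operator with zero expectation annihilates
$\psi$. By Table I this applies to $E_3(1-F_4)$, $(1-E_3)F_4$ and
$(1-A)F_4$, and to their counterparts with the parties exchanged. Hence
\begin{align*}
\phi&:=E_3\psi=F_4\psi, & E_3\phi&=\phi, & A\phi&=\phi,\\
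\phi'&:=F_3\psi=E_4\psi, & F_3\phi'&=\phi', & B\phi'&=\phi' .
\end{align*}
The operator $R=AB$ is positive, and $R\phi=B\phi$. It follows that
\begin{align*}
\av{\psi,R\phi}&=\av{\psi,BE_3\psi}=P(3,{\rm yes}),\\
\av{\phi,R\phi}&=\av{\psi,BE_3\phi}=\av{\psi,B\phi}=P(3,{\rm yes}),\\
\av{\phi',R\phi}&=\av{B\phi',\phi}=\av{E_4\psi,F_4\psi}=P(4,4)=0 .
\end{align*}
Likewise $\av{\psi,R\phi'}=\av{\phi',R\phi'}=P({\rm yes},3)$. For
$\theta=\psi-\phi-\phi'$ one obtains
\begin{equation}
0\leq\av{\theta,R\theta}
=P({\rm yes},{\rm yes})-P(3,{\rm yes})-P({\rm yes},3)
=\frac{15-8-8}{208},
\end{equation}
which is false. $\Box$

\medskip
Vanishing probabilities have been used in a similar way to exclude
quantum models in \cite{voids}. The conclusion does not depend on the
zeros being exact. The set of correlations with a quantum model is
closed \cite{fritz}, so every table sufficiently close to Table I is
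also non-quantum.

\section{A THEORY WITH AN ENSEMBLE VOLUME}

A single pair of dice proves little about information. One must allow
any number of dice, to be mixed, permuted and measured adaptively, with
quantum systems alongside them.

\subsection{Notation}

A {\it system} $\Gamma$ is a finite list of finite classical registers,
finite-dimensional quantum systems, and dice. Its ensembles will be
Hermitian matrices $\rho$ which are diagonal in the values of the
registers and in the faces of the dice. Tensor products, traces and
partial traces have their usual meanings.

Suppose that $\Gamma$ has $n$ dice $(\Lambda_j,\xi_j)$, and let
$\rho(\lambda_1,\dots,\lambda_n)$ be the block of $\rho$ belonging to
given faces. For functions $f_j$ on $\Lambda_j$ put
\begin{equation}
\rho[f_1,\dots,f_n]=\sum_{\lambda_1,\dots,\lambda_n}
f_1(\lambda_1)\cdots f_n(\lambda_n)\,\rho(\lambda_1,\dots,\lambda_n).
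\end{equation}
This is a matrix for the registers and quantum systems of $\Gamma$. Call
$\rho$ {\it allowed} if
\begin{equation}\label{allowed}
\rho[f_1,\dots,f_n]\geq0
\end{equation}
whenever each $f_j$ is chosen from the indicators $\delta_\lambda$ and
the functions $\xi_j$, $\bar\xi_j$, $v_j$, {\it with the choice $v_j$
made for at most one die}. An {\it ensemble} is an allowed matrix of
unit trace. Choosing only indicators shows that every ensemble is a
density matrix.

Table I and Eq.~(\ref{check}) show that $\omega$ is an ensemble. The
limit of one factor $v_j$ matters here, since $v^T\omega v<0$. One
factor will be enough because dice can be asked one at a time.

The {\it basic operations} are the following linear maps.
\begin{enumerate}
\item[(a)] Any completely positive trace-preserving map between systems
made of registers and quantum systems.
\item[(b)] Any permutation of the entries of the list $\Gamma$.
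\item[(c)] Preparation of a further system in any ensemble $\tau$, that
is, $\rho\mapsto\rho\otimes\tau$.
\item[(d)] Reading a die. The matrix $\rho$ is unchanged, and the die
becomes a register.
\item[(e)] Asking a die. If $\rho_\lambda$ is the block of $\rho$
belonging to face $\lambda$ of this die, then the die is replaced by a
one-bit register, with blocks
\begin{equation}\label{ask}
\rho_{\rm yes}=\sum_\lambda\xi(\lambda)\rho_\lambda,\qquad
\rho_{\rm no}=\sum_\lambda\bar\xi(\lambda)\rho_\lambda .
\end{equation}
\end{enumerate}
An {\it operation} is any map built from these in finitely many steps by
composition, by acting on part of a larger system, and by classical
control. Classical control means that operations $\Phi_k$, with common
input and output systems, are combined into
\[
\sum_k|k\rangle\langle k|\otimes\rho_k\;\longmapsto\;
\sum_k|k\rangle\langle k|\otimes\Phi_k(\rho_k).
\]
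Discarding a system, choosing an operation at random, and all adaptive
``wirings'' of dice are thus operations. A {\it measurement} is an
operation whose output is a register. An operation is {\it reversible}
if it has a two-sided inverse which is also an operation.

Finally, define entropy, volume and relative entropy by
\begin{equation}\label{volume}
S(\rho)=-\Tr[\rho\ln\rho],\qquad V(\rho)=e^{S(\rho)},\qquad
D(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)].
\end{equation}
The last formula is also used for unnormalised positive matrices. Its
value is $+\infty$ if the support of $\rho$ is not contained in that of
$\sigma$.

\subsection{Postulates for volume}

Call two ensembles {\it non-overlapping} if some measurement of the
theory distinguishes them without error. The first five properties below
are Hall's postulates \cite{hall}, expressed in terms of the operations
of the theory.

\medskip
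{\it (i) Invariance:} $V$ is unchanged by every reversible operation.

{\it (ii) Cartesian property:} $V(\rho\otimes\sigma)=V(\rho)V(\sigma)$.

{\it (iii) Projection property:} $V(\rho_{AB})\leq V(\rho_A)V(\rho_B)$.

{\it (iv) Additivity:} If $m$ pairwise non-overlapping ensembles each
have volume $V_0$, then their uniform mixture has volume $mV_0$.

{\it (v) Uniformity:} No mixture of those ensembles has volume greater
than $mV_0$.

\medskip
Three further properties will be required. In quantum theory they are
substantial theorems.

\medskip
{\it (vi) Entropy inequalities:} Every relation among the entropies of
subsystems which holds for all finite-dimensional quantum states holds
for all ensembles. In particular one has strong subadditivity,
\begin{equation}\label{ssa}
V(\rho_{ABC})V(\rho_B)\leq V(\rho_{AB})V(\rho_{BC}).
\end{equation}

{\it (vii) Data processing:} For all ensembles $\rho,\sigma$ and every
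operation $\Phi$,
\begin{equation}\label{dpi}
D(\Phi\rho\|\Phi\sigma)\leq D(\rho\|\sigma).
\end{equation}

{\it (viii) Attainable information bound:} If finitely many ensembles
$\rho_i$ are sent with probabilities $p_i$, then every measurement
yields mutual information at most
\begin{equation}\label{holevo}
\chi=\ln\frac{V(\sum_ip_i\rho_i)}{\prod_iV(\rho_i)^{p_i}} .
\end{equation}
The capacity for communication with vanishing error, using long strings
of these signals and arbitrary joint measurements, is exactly
$\max_p\chi$.

\medskip
The last property ties the volume to experiment. Ratios of volumes give
the actual communication rates of the theory, as they do for classical
and quantum signals.

\subsection{Main result}

{\it Theorem 1:} The ensembles and operations of Sec.~III.A have the
following properties.
\begin{enumerate}
\item Ensembles are closed under products, mixtures, marginals,
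operations, and conditioning on measurement outcomes. An operation on
one part of a system does not change the marginal of the rest. Every
ensemble is determined by the joint statistics of separate measurements
on its elementary parts (local tomography).
\item All finite classical and finite-dimensional quantum states and
channels belong to the theory, with their usual entropies.
\item The volume in Eq.~(\ref{volume}) is continuous on each system, and
satisfies properties (i)--(viii). Two ensembles are non-overlapping if
and only if $\Tr[\rho\sigma]=0$.
\item The theory has a two-party correlation, with two settings per
party, which has no quantum model.
\end{enumerate}

Part 4 is Proposition 2. The remaining parts are proved in the Appendix.
The essential step is data processing for the operation of asking a die,
which is treated next.

\subsection{Relative entropy}

The map in Eq.~(\ref{ask}) need not be positive, so the usual
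monotonicity theorem does not apply to it. However, that theorem is
known to require only a Schwarz inequality \cite{mono}. The variational
method of Pusz, Woronowicz and Kosaki \cite{kosaki} shows that this
inequality is needed only on average, in the two ensembles being
compared. For a yes/no measurement the averaged inequality is the matrix
form of Eq.~(\ref{var}).

\medskip
{\it Lemma:} Let $\xi$ be a real function on a finite set $\Lambda$, and
$v=\xi(1-\xi)$. Let $\rho_\lambda,\sigma_\lambda$ be positive
semidefinite matrices of a common size, such that
\[
\rho_v:=\sum_\lambda v(\lambda)\rho_\lambda\geq0,\qquad
\sigma_v:=\sum_\lambda v(\lambda)\sigma_\lambda\geq0 .
\]
Then the matrices formed from them by Eq.~(\ref{ask}) are positive
semidefinite, and
\begin{equation}\label{lemma}
D(\rho_{\rm yes}\|\sigma_{\rm yes})+D(\rho_{\rm no}\|\sigma_{\rm no})
\leq\sum_\lambda D(\rho_\lambda\|\sigma_\lambda).
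\end{equation}

{\it Proof:} Positivity follows from $\xi=\xi^2+v$ and
$\bar\xi=\bar\xi^2+v$. For positive semidefinite $\rho,\sigma$, an
arbitrary square matrix $Z$, and $t>0$, put
\begin{align*}
Q_t(\rho,\sigma;Z)&=\Tr[\rho(1-Z)^\dagger(1-Z)]
+t\,\Tr[\sigma ZZ^\dagger],\\
m_t(\rho,\sigma)&=\min_ZQ_t(\rho,\sigma;Z).
\end{align*}
Let $e_i$ and $f_j$ be orthonormal eigenbases of $\rho$ and $\sigma$,
with eigenvalues $r_i$ and $s_j$. Writing $u_{ji}=\av{f_j,e_i}$ and
$z_{ji}=\av{f_j,Ze_i}$, one has
\[
Q_t=\sum_{i,j}\big(r_i|u_{ji}-z_{ji}|^2+ts_j|z_{ji}|^2\big),\qquad
m_t=\sum_{i,j}|u_{ji}|^2\frac{t\,r_is_j}{r_i+ts_j},
\]
where terms of $m_t$ with $r_i=0$ are zero. For $r>0$ and $s\geq0$,
\[
r\ln\frac rs=\int_0^\infty\Big(\frac r{1+t}-\frac{rs}{r+ts}\Big)dt .
\]
The integrand has constant sign, and both sides are $+\infty$ if $s=0$.
Summing with the weights $|u_{ji}|^2$ gives
\begin{equation}\label{integral}
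D(\rho\|\sigma)=\int_0^\infty
\Big(\frac{\Tr\,\rho}{1+t}-\frac{m_t(\rho,\sigma)}t\Big)dt .
\end{equation}

Now fix $t$. For $b={\rm yes},{\rm no}$, let $Z_b$ attain
$m_t(\rho_b,\sigma_b)$, and define
\[
Z_\lambda=\xi(\lambda)Z_{\rm yes}+\bar\xi(\lambda)Z_{\rm no},\qquad
\Delta=Z_{\rm yes}-Z_{\rm no}.
\]
For every real value of $\xi(\lambda)$ there is the identity
\[
Z_\lambda Z_\lambda^\dagger
=\xi(\lambda)Z_{\rm yes}Z_{\rm yes}^\dagger
+\bar\xi(\lambda)Z_{\rm no}Z_{\rm no}^\dagger
-v(\lambda)\Delta\Delta^\dagger .
\]
The corresponding identity for $(1-Z_\lambda)^\dagger(1-Z_\lambda)$ has
last term $-v(\lambda)\Delta^\dagger\Delta$. Therefore
\begin{align*}
\sum_\lambda m_t(\rho_\lambda,\sigma_\lambda)
&\leq\sum_\lambda Q_t(\rho_\lambda,\sigma_\lambda;Z_\lambda)\\
&=\sum_b m_t(\rho_b,\sigma_b)-\Tr[\rho_v\Delta^\dagger\Delta]
-t\,\Tr[\sigma_v\Delta\Delta^\dagger]\\
&\leq\sum_b m_t(\rho_b,\sigma_b).
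\end{align*}
Since $\sum_b\Tr\,\rho_b=\sum_\lambda\Tr\,\rho_\lambda$,
Eq.~(\ref{integral}) yields Eq.~(\ref{lemma}). $\Box$

\subsection{What the theory lacks}

Two familiar features of quantum theory are absent, and Theorem 1 makes
no claim about principles which assume them.

First, not every linear functional with values in $[0,1]$ on ensembles
is the probability of a measurement outcome. The theory is thus a
restricted one, in the sense of \cite{janotta}. For the die of
Eq.~(\ref{xi}), the functional $\av{v}$ is an example. If it could be
measured, then property (viii) and Proposition 1, with $v$ in place of
$\xi$, would give $\av{v}\geq\av{v^2}$ for all ensembles. This fails for
$\mu=(5/8,3/8,0,0)$, which has $\av{v}=0$.

Second, extreme ensembles need not have equal volumes. The same $\mu$ is
an extreme point of the set of ensembles and has $V>1$, whereas
$(1,0,0,0)$ has $V=1$.

Neither feature is among Hall's five postulates, and neither is used in
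deriving information causality from entropy.

\section{APPLICATIONS}

\subsection{The second law}

Suppose that a Gibbs matrix $\gamma=e^{-H/kT}/\Tr[e^{-H/kT}]$ is an
ensemble. The free energy $\Tr[\rho H]-kT\ln V(\rho)$ equals
$kTD(\rho\|\gamma)$ plus a constant. By Eq.~(\ref{dpi}), it cannot be
increased by any operation which leaves $\gamma$ fixed.

There is also a local form of the law. The mutual information is
\[
I(A{:}B)=\ln\frac{V(\rho_A)V(\rho_B)}{V(\rho_{AB})}
=D(\rho_{AB}\|\rho_A\otimes\rho_B),
\]
and both arguments of $D$ are ensembles. An operation which takes $B$ to
$B'$ therefore satisfies
\begin{equation}\label{local}
I(A{:}B')\leq I(A{:}B),\qquad\mbox{that is,}\qquad
\frac{V(\rho_{AB'})}{V(\rho_{AB})}\geq\frac{V(\rho_{B'})}{V(\rho_B)} .
\end{equation}
A local operation thus multiplies the total volume by at least the
factor by which it multiplies the local volume. This is the law from
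which Tsirelson's bound is derived in \cite{as,dlr}. By Theorem 1, not
all quantum constraints on two-party correlations can be derived from
it.

\subsection{Information causality}

Alice receives independent random variables $X=(X_1,\dots,X_N)$, each
with finitely many values. She and Bob share resources which are
independent of $X$. She acts on her data and her share to produce a
classical message $M$, which reaches Bob through a classical channel as
$M'$. Bob is then given an index $k$. He acts on $M'$ and his share $B$
to produce a guess $\beta_k$ for $X_k$.

Information causality is the requirement that
$\sum_kI(X_k{:}\beta_k)$ be at most the capacity of the channel
\cite{mp}. For a noiseless message of $m$ bits the bound is $m\ln2$,
which is the original formulation \cite{ic}.

\medskip
{\it Theorem 2:} For every shared ensemble of the theory, and all local
operations of the theory,
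\begin{equation}\label{icbound}
\sum_{k=1}^NI(X_k{:}\beta_k)\leq I(M{:}M').
\end{equation}
In particular, the non-quantum correlation of Table I satisfies
information causality. This holds for any number of copies and any local
wirings, in either direction, with shared randomness and any shared
finite-dimensional quantum state.

\medskip
{\it Proof:} Keep copies of $X$ and $M$ in reference registers. By part
1 of Theorem 1, two facts hold once Alice has acted:
\begin{equation}\label{facts}
\rho_{XMB}\mbox{ is an ensemble},\qquad
\rho_{XB}=\rho_X\otimes\rho_B .
\end{equation}
The argument of \cite{ic} now applies:
\begin{align*}
\sum_kI(X_k{:}\beta_k)&\leq\sum_kI(X_k{:}M'B)\leq I(X{:}M'B)\\
&=I(X{:}B)+I(XB{:}M')-I(B{:}M')\\
&\leq I(XBM{:}M')=I(M{:}M').
\end{align*}
The first inequality is Eq.~(\ref{local}). The second follows from
strong subadditivity and the independence of the $X_k$. The third uses
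$I(X{:}B)=0$, $I(B{:}M')\geq0$ and strong subadditivity. The last
equality holds because $M'$ is generated from the register $M$ alone.
$\Box$

\medskip
Note that Alice's actions enter the proof only through
Eq.~(\ref{facts}). This allows a smaller example.

\subsection{The simplest Bell experiment}

Let each party have two settings, $0$ and $1$, with outcomes $\pm1$.
Consider the non-signalling correlation
\[
P(a,b|x,y)=\tfrac14\big(1+a\av{A_x}+b\av{B_y}+ab\av{A_xB_y}\big)
\]
defined by
\begin{equation}\label{box}
\begin{gathered}
\av{A_0}=\av{B_0}=0,\qquad \av{A_1}=\av{B_1}=\tfrac17,\\
\av{A_0B_0}=1,\qquad \av{A_0B_1}=\av{A_1B_0}=\tfrac47,\qquad
\av{A_1B_1}=-\tfrac{15}{49}.
\end{gathered}
\end{equation}
All sixteen probabilities are nonnegative. The CHSH value is
$120/49\approx2.45$.

\medskip
{\it Theorem 3:} The correlation in Eq.~(\ref{box}) has no quantum
model. It nevertheless satisfies Eq.~(\ref{icbound}) for any number of
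independent copies and any local wirings, in either direction, with
shared randomness and any shared finite-dimensional quantum state
independent of the copies.

\medskip
{\it Proof:} Suppose first that there is a quantum model, with Hermitian
contractions $A_x$, $B_y$ and state $\psi$. One may assume that
$A_x^2=B_y^2=1$. To arrange this, give Alice an extra qubit in its first
basis state, replace $A_x$ by
\[
\begin{pmatrix}A_x&\sqrt{1-A_x^2}\\ \sqrt{1-A_x^2}&-A_x\end{pmatrix},
\]
and do the same for Bob with a second qubit.

From $\av{A_0B_0}=1$ one has $A_0\psi=B_0\psi$. Put
\[
\eta=\tfrac17(1+4A_0)\psi=\tfrac17(1+4B_0)\psi .
\]
Equation (\ref{box}) gives
$\|\eta\|^2=\av{A_1\psi,\eta}=\av{B_1\psi,\eta}=17/49$, and so
\begin{equation}\label{null}
\|A_1\psi+B_1\psi-2\eta\|^2
=2-\tfrac{30}{49}+\tfrac{68}{49}-\tfrac{136}{49}=0 .
\end{equation}
Hence $A_1\psi=Y\psi$, where
\[
Y=\tfrac27+T,\qquad T=\tfrac87B_0-B_1 .
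\]
It follows that $Y^2\psi=YA_1\psi=A_1Y\psi=\psi$.

Let ${\cal K}$ be the closed span of all words in $B_0,B_1$ applied to
$\psi$. Both $B_0\psi$ and, by Eq.~(\ref{null}), $B_1\psi$ are obtained
from $\psi$ by polynomials in Alice's operators. By induction the same
is true of every such word. Since $Y$ commutes with Alice's operators,
$Y^2=1$ on ${\cal K}$, which reads
\[
\tfrac47T=\tfrac{45}{49}-T^2 .
\]
But $T^2=\frac{113}{49}-\frac87(B_0B_1+B_1B_0)$ commutes with $B_0$.
Thus $T$, and hence $B_1$, commutes with $B_0$ on ${\cal K}$. The
spectrum of $Y$ on ${\cal K}$ is then contained in
$\{17/7,\,3/7,\,1/7,\,-13/7\}$, which contradicts $Y^2=1$.

To prove Eq.~(\ref{icbound}), note that Eq.~(\ref{box}) is symmetric
between the parties, so Alice may be taken to be the sender. Define a
die with faces $\lambda=(\lambda_0,\lambda_1)$, and a distribution $w$,
as follows.
\begin{center}
\begin{tabular}{|c|cccc|}
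\hline
$(\lambda_0,\lambda_1)$ & $(+,+)$ & $(+,-)$ & $(-,+)$ & $(-,-)$\\
\hline
$14w$ & $6$ & $1$ & $2$ & $5$\\
$7\xi$ & $5$ & $12$ & $-3$ & $4$\\
$98\,w\xi$ & $30$ & $12$ & $-6$ & $20$\\
$686\,wv$ & $60$ & $-60$ & $-60$ & $60$\\
\hline
\end{tabular}
\end{center}
The event $\lambda_x=a$ has probability $P(a|x)$ under $w$. Let
$w_{a|x}$ be $w$ conditioned on this event. The last row shows that
$\av{v}=0$ in each $w_{a|x}$, so all four are ensembles.

Let Bob implement setting $0$ by reading $\lambda_0$, and setting $1$ by
asking, with ``yes'' meaning $+1$. For setting $0$, the first row
reproduces $P(a,b|x,0)$. For setting $1$, the sums of $w\xi$ over the
events $\lambda_0=+$, $\lambda_0=-$, $\lambda_1=+$, $\lambda_1=-$ are
$3/7$, $1/7$, $12/49$, $16/49$. These are the values of $P(a,+|x,1)$.
Thus a die in the ensemble $w_{a|x}$ behaves exactly like Bob's half of
the correlation, after Alice has chosen $x$ and found $a$.

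Since Bob sends nothing, Alice may be supposed to finish first. By
non-signalling she may also be supposed to use every copy. Given her
whole record, including the setting $x_j$ and outcome $a_j$ for each
copy $j$, replace Bob's halves by independent dice in the ensembles
$w_{a_j|x_j}$. This changes none of the observed statistics. Let $B$
consist of these dice and Bob's other resources. The matrix
$\rho_{XMB}$ is a mixture of products of ensembles, and so is an
ensemble.

The same matrix results from an ordinary classical and quantum
procedure. Draw the faces of the dice independently from $w$, before $X$
is chosen, and let Alice's $j$th device return coordinate $x_j$ of the
$j$th face. Each device is used once, so conditioning on her record
gives exactly the product of the $w_{a_j|x_j}$. In this description
nothing acts on $B$, and therefore $\rho_{XB}=\rho_X\otimes\rho_B$.

Both facts in Eq.~(\ref{facts}) hold, and Bob's wirings are operations
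of the theory. The proof of Theorem 2 now gives Eq.~(\ref{icbound}).
$\Box$

\medskip
Only the receiver's devices are replaced by dice in this proof. It is
not claimed that Eq.~(\ref{box}) arises from a joint ensemble of the
theory, as Table I does.

\section{CONCLUSIONS}

Ensemble volume is theory-independent in a strong sense. Its geometric
postulates hold in a theory of finite systems which strictly extends
finite-dimensional quantum theory. So do all quantum inequalities among
the entropies of subsystems, data processing for relative entropy, and
an attainable Holevo bound. No principle which follows from these
properties alone can force two-party correlations to be quantum.

Information causality is one such principle. It admits the non-quantum
correlation of Table I, and it admits the non-quantum correlation of
Eq.~(\ref{box}) in the smallest nontrivial Bell experiment.

An entropic derivation of quantum correlations therefore needs a further
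assumption. The two features discussed in Sec.~III.E are natural
candidates. It would also be of interest to determine exactly which
correlations are compatible with properties (i)--(viii), and whether
they include all almost quantum correlations. That question is not
settled here.

\section*{APPENDIX}

Parts 1--3 of Theorem 1 are proved here. The following standard results
for finite-dimensional quantum systems are used.
\begin{enumerate}
\item[(Q1)] Entropy is continuous, additive on products, subadditive and
strongly subadditive \cite{ssa,nc}.
\item[(Q2)] Relative entropy does not increase under completely positive
trace-preserving maps \cite{mono}. By scaling, this also holds for
unnormalised positive matrices.
\item[(Q3)] $S(\sum_ip_i\rho_i)\leq\sum_ip_iS(\rho_i)-\sum_ip_i\ln p_i$.
For positive $p_i$, equality holds if and only if the $\rho_i$ have
orthogonal supports (Theorem 11.10 of \cite{nc}).
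\item[(Q4)] With product codewords formed from finitely many density
matrices, and joint quantum measurements, every rate below $\max_p\chi$
is achievable with vanishing error \cite{hsw}.
\end{enumerate}

\medskip
{\it Closure.} The conditions in Eq.~(\ref{allowed}) are linear in
$\rho$, so the allowed matrices form a convex cone. Each test matrix
$\rho[f_1,\dots,f_n]$ is block diagonal in the registers. Hence
\begin{equation}\label{blocks}
\sum_k|k\rangle\langle k|\otimes\rho_k\ \mbox{ is allowed}
\quad\Longleftrightarrow\quad\mbox{every $\rho_k$ is allowed}.
\end{equation}

Each basic operation, acting on part of any system, preserves this cone.
For (a), each new test matrix is the image of an old one under a
completely positive map. For (b), the tests are permuted. For (c), each
new test matrix is the tensor product of a test matrix for $\rho$ and
one for $\tau$, and each of these involves at most one $v_j$. For (d),
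the blocks of a new test matrix are old test matrices with
$f_j=\delta_\lambda$ at the die which was read. For (e), they are old
test matrices with $f_j=\xi_j$ or $f_j=\bar\xi_j$ at the die which was
asked.

Preservation of the cone, in the presence of any further system, passes
to compositions. By Eq.~(\ref{blocks}) it also passes to classically
controlled operations. It therefore holds for all operations.

Every operation preserves the trace of every matrix on which it acts;
for (e) this is the identity $\xi+\bar\xi=1$. Thus operations map
ensembles to ensembles, and an operation on one part leaves the marginal
of the rest unchanged. Taking a marginal is an operation, since a die
can be read and the register discarded. Conditioning on an outcome is
covered by Eq.~(\ref{blocks}). Reading all dice and registers, and
making an informationally complete measurement on each quantum system,
determines $\rho$. This proves part 1.

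When there are no dice, Eq.~(\ref{allowed}) says only that
$\rho\geq0$. Together with (a), this proves part 2.

\medskip
{\it Continuity and properties (ii), (iii), (vi).} Ensembles are density
matrices, and their products and marginals are the usual ones. The
entropies of the subsystems of an ensemble are therefore those of a
quantum state. This gives (vi), and (Q1) gives the rest.

\medskip
{\it Property (vii).} It is convenient to prove Eq.~(\ref{dpi}) for all
allowed matrices, normalised or not, in the presence of any further
system. For (a) it is (Q2). Operations (b), (c) and (d) leave $D$
unchanged.

For (e), let $\rho_\lambda$ and $\sigma_\lambda$ be the blocks belonging
to the faces of the die being asked. The matrix
$\rho_v=\sum_\lambda v(\lambda)\rho_\lambda$ is block diagonal in the
faces of the other dice. Its blocks are the test matrices with $v$ at
the die being asked and indicators at all the others. Hence
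$\rho_v\geq0$, and likewise $\sigma_v\geq0$. Since $D$ is additive over
diagonal blocks, the Lemma gives Eq.~(\ref{dpi}).

The inequality passes to compositions because the intermediate matrices
are allowed. It passes to classical control by Eq.~(\ref{blocks}) and
additivity over blocks.

\medskip
{\it Property (viii).} Put $\rho=\sum_ip_i\rho_i$. For a measurement
$\Phi$, the mutual information between signal and outcome is
\[
\sum_ip_iD(\Phi\rho_i\|\Phi\rho)\leq\sum_ip_iD(\rho_i\|\rho)=\chi .
\]
Next consider $m$ equally likely codewords, each a product of $L$
signals, which are decoded with average error probability $\epsilon$. By
(ii) and (iii), the quantity $\chi$ for the codewords is at most
$L\max_p\chi$. Fano's inequality and the bound just proved give
\[
(1-\epsilon)\ln m-\ln2\leq L\max_p\chi .
\]
Hence no rate above $\max_p\chi$ is achievable with vanishing error.
Conversely, the receiver may read all the dice. This leaves the matrices
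unchanged, and makes every quantum measurement on them available. Every
smaller rate is then achievable by (Q4).

\medskip
{\it Overlap and properties (iv), (v).} If $\Tr[\rho\sigma]=0$, then
reading the dice and measuring the support of $\rho$ distinguishes
$\rho$ from $\sigma$. Conversely, suppose that some measurement
distinguishes them. For equal priors, (viii) gives $\chi\geq\ln2$. By
(Q3) the supports are then orthogonal.

The equality case of (Q3) now shows that a mixture of $m$ pairwise
non-overlapping ensembles, each of volume $V_0$, has volume
$V_0\exp(-\sum_ip_i\ln p_i)$. This is at most $mV_0$, with equality for
equal weights.

\medskip
{\it Property (i).} First, the ensembles of any system have nonempty
interior among its Hermitian block-diagonal matrices of unit trace. To
see this, give each die a strictly positive distribution concentrated
near a face with $0<\xi<1$, and take the other parts to be maximally
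mixed. For the product of these, all of the finitely many test matrices
are positive definite.

Let $\Phi$ be reversible. It is then an affine bijection between two
spaces of unit-trace matrices, and it maps ensembles onto ensembles.
Choose an interior ensemble $\sigma$. Its image $\Phi\sigma$ is also
interior, and both are positive definite. Applying (vii) to $\Phi$ and
to its inverse shows that $\Phi$ preserves $D$ on ensembles.

Fix a nonzero traceless Hermitian block-diagonal matrix $\delta$, and
put $\sigma_t=\sigma+t\delta$. Let $J$ and $J'$ be the bounded open
intervals on which $\sigma_t$ and $\Phi\sigma_t$, respectively, are
positive definite. The functions
\[
f(t)=D(\sigma_t\|\sigma),\qquad g(t)=D(\Phi\sigma_t\|\Phi\sigma)
\]
are real analytic on $J$ and $J'$. They agree near $t=0$, and hence on
$J\cap J'$. Moreover,
\[
tf'(t)=\Tr[(\sigma_t-\sigma)(\ln\sigma_t-\ln\sigma)]
=D(\sigma_t\|\sigma)+D(\sigma\|\sigma_t)
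\]
tends to infinity at both ends of $J$. The same holds for $g$ at the
ends of $J'$. Neither interval can therefore have an endpoint inside the
other, so $J=J'$.

Since $\delta$ was arbitrary, $\Phi$ maps the positive definite
block-diagonal density matrices onto those of the output system. By
continuity it is an affine bijection between the full sets of
block-diagonal density matrices. By (Q3) and the spectral theorem,
$S(\rho)$ is the least Shannon entropy of the weights in a decomposition
of $\rho$ into extreme points of this set. It is thus preserved by
affine bijections, and $V(\Phi\rho)=V(\rho)$. This completes the proof
of Theorem 1. $\Box$

\end{document}
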